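\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\balpha}{\bm{\alpha}}
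\newcommand{\bTheta}{\mathbf{\Theta}}
\newcommand{\bbTheta}{\bar{\mathbf{\Theta}}}
\newcommand{\bL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Grad}{\mathcal{G}}
\newcommand{\mar}{\mathsf{m}}
\newcommand{\ep}{\varepsilon}

\title{Saturated Paths: Unconditional Global Convergence\\ of Mean-field Res-Nets from Gaussian Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the training of over-parameterized residual networks (Res-Nets) in the mean-field regime. Fang, Lee, Yang and Zhang showed that the limiting dynamics, the neural feature flow, reaches a global minimum provided that it converges in a strong sense and that the activation has a strong universal approximation property. We remove both hypotheses for sigmoidal activations whose derivative decays faster than every Gaussian, such as $\tanh(x+\ep x^3)$. The result holds for Gaussian initialization of \emph{any} variance, any depth, and arbitrary labels on non-parallel inputs, with all layers trained and no noise. The convergence is exponential for the squared loss. It carries over to Gradient Descent on a finite network, whose width and step size do not depend on the accuracy. For $\tanh$ and $\mathrm{erf}$ we obtain the same conclusions above a threshold on the variance. Below that threshold our result is conditional: if the loss approaches its limit at rate $t^{-3-\ep}$, then the limit is the global minimum.
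\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Deep neural networks are routinely trained to a very small loss by Gradient Descent, although the objective is not convex. Most explanations of this fact use a large number of hidden units, in one of two ways:
\begin{enumerate}[(i)]
\item In the lazy regime \cite{JGH18,DZPS19,COB19}, the scaling keeps the network close to its linearization. Convergence can then be proved with a rate, but the features hardly change.
\item In the mean-field regime \cite{MMN18,CB18,NP20,FLYZ20}, the hidden units move by an amount of order one and the features are learned. The typical theorem for noiseless training is conditional: \emph{if} the dynamics converges, then its limit is optimal.
\end{enumerate}

Fang, Lee, Yang and Zhang \cite{FLYZ20} proved a theorem of the second kind for Res-Nets of any depth. They described the infinitely wide network by a distribution $p$ over skip-connected paths, and its training by a dynamics that they named neural feature flow. Their main result \cite[Theorem 11]{FLYZ20} states that the loss tends to its minimum under two substantial hypotheses. The first is that the features of the last hidden layer converge in $L^\infty(p)$ and the output weights converge in $L^1(p)$. This concerns the entire trajectory and cannot be checked before training. The second is a strong universal approximation property of the activation \cite[Assumption 8]{FLYZ20}. The theorem gives no rate, and it needs each residual to pass through a bounded function.

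In this paper, we prove global convergence for the same model and the same Gaussian initializations with no hypothesis on the trajectory. We follow the small set of paths that are saturated on every training sample at initialization. These paths keep the Gram matrices of all layers positive definite. In turn, the Gram matrices limit the total backward signal that can ever reach these paths. If the activation saturates fast enough, the two estimates close. The remaining paths are not required to stay near their initial values.

\subsection{Contributions}
We call an activation \emph{sigmoidal} if it has two different finite limits at $\pm\infty$. Our results are as follows.
\begin{enumerate}[(1)]
\item If the derivative of a sigmoidal activation decays faster than every Gaussian, the neural feature flow minimizes the loss globally from Gaussian initialization of any variance (Theorem \ref{thm:main}). For the squared loss the rate is exponential and all weights converge uniformly. The residuals need not be bounded. For $\mathrm{erf}$ the same holds above an explicit variance that is independent of the depth, the labels and the loss. For $\tanh$ it holds at large variance, for losses that attain their minimum.
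\item Under the same conditions, Gradient Descent on a finite Res-Net converges to an exact global minimizer when one exists (Theorem \ref{thm:finite}). For rapidly saturating activations and zero initial residuals, width $L^{o(1)}$ suffices at depth $L$ (Corollary \ref{cor:depth}).
\item For every sigmoidal activation and every variance, the hypotheses of \cite{FLYZ20} can be replaced by a condition on the loss curve alone (Theorem \ref{thm:slow}).
\end{enumerate}
We do not prove unconditional convergence for $\tanh$ or $\mathrm{erf}$ at small variance.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $[2:n]=\{2,\dots,n\}$. For a vector $\bu$, the $n$-th coordinate is $\bu(n)$ and the Euclidean norm is $|\bu|$. The entrywise product is $\odot$. Scalar functions and inequalities apply to vectors entrywise. The symbol $\|\cdot\|$ denotes an $L^2$ norm, or the norm of a product of Hilbert spaces. A superscript $t$ or $k$ denotes time, and a dot denotes the time derivative. Statements about all paths are meant up to a null set.

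\section{Discussions on Global Convergence in the Mean-field Regime}\label{sec:related}
\subsection{Challenges on Removing the Convergence Assumption}
For two-level networks, Chizat and Bach \cite{CB18} showed that a convergent Wasserstein gradient flow has an optimal limit. Wojtowytsch \cite{Woj20} reduced the hypothesis, for ReLU, to convergence of the velocity potential. Petit, Poon and Peyr\'e \cite{PPP26} recently treated many more shallow models, still assuming a limit in the $W_2$ distance.

For deep networks, Nguyen and Pham \cite{NP20,PN20} need no skip connections and only ordinary universal approximation. They assume an initialization with full support in function spaces, convergence of the weights, and uniform decay of the velocity of the output weights. Chen, Yang, Zhao and Gu \cite{CYZG25} show, under the maximal update parametrization, that training can stop only at a global minimum. The results of \cite{LMLLY20,DCLW21} on infinitely deep Res-Nets also concern limits or stationary points. The common difficulty is that the diversity of the features is known at each finite time, with no bound that survives as $t\to\infty$.

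The unconditional results that we know of change the problem. Noise is added in \cite{MMN18,Chi22}, and for deep networks in \cite{TGHSS26}. The initial loss is small in \cite{BPV24}. Chen, Vanden-Eijnden and Bruna \cite{CVB22} obtain a linear rate when a single layer is trained, its inputs are fixed and linearly independent, and the output weights are fixed and large enough. In Theorem \ref{thm:main} all layers are trained without noise, the initial loss is arbitrary, and the number of samples may exceed the dimension.

\subsection{Comparisons of Techniques}
The formulation by paths, the initializations, and the idea that skip connections carry the diversity of the first layer to the last are from \cite{FLYZ20}. Closing a loop between a Gram matrix and the displacement of the weights is standard in lazy training \cite{DZPS19}; see also \cite{Cha22}. The closest argument is that of \cite{CVB22}, which tracks the fraction of units where the activation has a \emph{large} derivative. We track units where the derivative is \emph{small}, and we use them in every layer at once.

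Three further tools are borrowed. Lemma \ref{lem:span} uses the hyperplane-crossing argument of \cite{DZPS19}. Our bound on the integrated gradient is the classical length estimate of {\L}ojasiewicz and Kurdyka \cite{Kur98}. Theorem \ref{thm:slow} follows the escape strategy of \cite{CB18,PPP26}. Its new difficulty is that an escaping path has unbounded incoming weights, which amplify the motion of the layers below.

\section{Res-Net Formulation and Neural Feature Flow}\label{sec:resnet}
\subsection{Discrete and Continuous Res-Nets}
Let $\{\bx^n,y^n\}_{n=1}^N$ be the training set, and let $\bX\in\RR^{N\times d}$ have rows $\bx^n$. Fix a depth $L\ge2$ and a probability measure $p$ on a set of paths $\bTheta$. A path consists of one hidden unit in each layer, joined by skip connections. The weights are
\[
\Phi=(\bv_1,v_2,\dots,v_L,v_{L+1})\in\cH:=L^2(p;\RR^d)\times L^2(p\otimes p)^{L-1}\times L^2(p),
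\]
with the norm $\|\Phi\|^2=\frac1d\|\bv_1\|^2+\sum_{\ell=2}^{L+1}\|v_\ell\|^2$. Here $v_\ell(\bTheta,\bbTheta)$ connects the path $\bTheta$ at layer $\ell-1$ to the path $\bbTheta$ at layer $\ell$. We regard the output layer as a one-point space, so that $v_{L+1}(\bTheta,\cdot)$ means $v_{L+1}(\bTheta)$.

With $\bH_\ell:=h_1(\bbeta_\ell)$, the forward propagation in $\RR^N$ is
\begin{equation}\label{eq:forward}
\begin{split}
\bbeta_1&=\tfrac1d\bX\bv_1,\qquad\bbeta_\ell=\bbeta_{\ell-1}+h_2(\balpha_\ell),\quad\ell\in[2:L],\\
\balpha_\ell(\bbTheta)&=\int v_\ell(\bTheta,\bbTheta)\bH_{\ell-1}(\bTheta)\,dp(\bTheta),\qquad
\bbeta_{L+1}=\int v_{L+1}\bH_L\,dp .
\end{split}
\end{equation}
If $p$ is uniform on $m$ points, this is the discrete Res-Net of width $m$. The loss, its optimal value and the excess loss are
\[
\bL=\frac1N\sum_{n=1}^N\phi(\bbeta_{L+1}(n),y^n),\qquad
\bL_*=\frac1N\sum_{n=1}^N\inf_{y'}\phi(y',y^n),\qquad E=\bL-\bL_* .
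\]
The Gram matrix of layer $\ell\in[L]$ is $\bK_\ell=\int\bH_\ell\bH_\ell^\top dp$. The incoming and outgoing weights of a path are
\[
W(\bTheta)=\big(\bv_1(\bTheta),v_2(\cdot,\bTheta),\dots,v_L(\cdot,\bTheta)\big),\qquad
U(\bTheta)=\big(v_2(\bTheta,\cdot),\dots,v_{L+1}(\bTheta,\cdot)\big).
\]
In $\|W(\bTheta)\|^2$ the first component again carries the factor $1/d$. We put $B(\Phi)=\operatorname{ess\,sup}_{\bTheta}\|U(\bTheta)\|$.

\subsection{Neural Feature Flow and Scaled Gradient Descent}
Let $\br\in\RR^N$ have coordinates $\frac1N\phi_1'(\bbeta_{L+1}(n),y^n)$, where $\phi_1'$ is the derivative in the first argument. The backward propagation starts from $\bG_{L+1}=\br$ and reads
\begin{equation}\label{eq:backward}
\bb_\ell(\bTheta)=\int v_{\ell+1}(\bTheta,\bbTheta)\bG_{\ell+1}(\bbTheta)\,dp(\bbTheta),\qquad
\bD_\ell=\sum_{j=\ell}^Lh_1'(\bbeta_j)\odot\bb_j,\qquad
\bG_\ell=h_2'(\balpha_\ell)\odot\bD_\ell .
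\end{equation}
The first two formulas are for $\ell\in[L]$ and the third for $\ell\in[2:L]$. The gradient $\Grad(\Phi)\in\cH$ has components
\begin{equation}\label{eq:grad}
\Grad_1(\bTheta)=\bX^\top\bD_1(\bTheta),\qquad
\Grad_{\ell+1}(\bTheta,\bbTheta)=\bH_\ell(\bTheta)^\top\bG_{\ell+1}(\bbTheta),\quad\ell\in[L].
\end{equation}

\begin{definition}[Training Dynamics]
A neural feature flow is a $C^1$ curve $\Phi^t$ in $\cH$, with $B(\Phi^t)$ locally bounded, such that $\dot\Phi^t=-\Grad(\Phi^t)$. Scaled Gradient Descent with step size $\eta$ is the iteration $\Phi^{k+1}=\Phi^k-\eta\Grad(\Phi^k)$.
\end{definition}
These are the Res-Net flow and Algorithm 3 of \cite{FLYZ20}, written in terms of the weights. The features are recovered from \eqref{eq:forward}.

\subsection{Gaussian Initialization}
\begin{definition}[Gaussian Initialization]\label{def:init}
Let $\sigma>0$, $\tau\ge0$ and $a_0\in\RR$. Index the paths by $\bTheta=(\bz_1,\dots,\bz_L)\in\RR^d\times(\RR^N)^{L-1}$. For the continuous Res-Net, $p$ is the standard Gaussian measure. For the discrete Res-Net, $p$ is the empirical measure of $m$ independent samples from it. Layer by layer, set
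\[
\bv_1(\bTheta)=\sigma\sqrt d\,\bz_1,\qquad
v_\ell(\bTheta,\bbTheta)=\tau\,\bH_{\ell-1}(\bTheta)^\top\bK_{\ell-1}^{-1/2}\bar\bz_\ell\quad(\ell\in[2:L]),\qquad
v_{L+1}\equiv a_0,
\]
using the pseudo-inverse if $\bK_{\ell-1}$ is singular.
\end{definition}
The choice $\tau=0$ is Algorithm 4 of \cite{FLYZ20}. The choice $\tau=\sigma$ has the law of their Algorithm 5, a standard initialization followed by $\ell_2$-regression. Indeed, $\balpha_\ell=\tau\bK_{\ell-1}^{1/2}\bz_\ell$, and $v_\ell$ is the weight of least norm that produces these residuals.

\section{Analysis of Res-Net}\label{sec:analysis}
\subsection{Assumptions}
The following three assumptions are in force throughout the paper.

\begin{assumption}[Activation Functions]\label{ass:act}
We have $|h_1|\le L_1$. For $i=1,2$, the derivative $h_i'$ is bounded by $L_2$ and is $L_3$-Lipschitz continuous. The limits $h_\pm=\lim_{x\to\pm\infty}h_1(x)$ exist and are different.
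\end{assumption}
Unlike \cite{FLYZ20}, we do not ask $h_2$ to be bounded, so the usual Res-Net with $h_2(x)=x$ is included. We measure saturation by
\[
\omega(M)=\sup_{|x|\ge M}|h_1'(x)|,\qquad
\kappa=\limsup_{M\to\infty}\frac{\log(1/\omega(M))}{M^2}\in[0,\infty].
\]
Since $h_1$ has limits and $h_1'$ is Lipschitz continuous, $\omega(M)\to0$ as $M\to\infty$.

We have $\kappa=0$ for $\tanh$ and $\kappa=1$ for $\mathrm{erf}$. We have $\kappa=\infty$ for a hard-tanh with rounded corners, and for $\tanh(ax+\ep x^3)$ with $a,\ep>0$; the gate in the common approximation of GELU \cite{HG16} has the latter form. Every $h_1$ in Assumption \ref{ass:act} acquires $\kappa=\infty$ after an arbitrarily small $C^1$ change outside an arbitrarily large interval.

\begin{assumption}[Loss Function]\label{ass:loss}
Each $\phi(\cdot,y^n)$ is convex and bounded below. Its derivative is bounded by $L_4$ and is $L_5$-Lipschitz continuous.
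\end{assumption}
Put $\phi_n=\phi(\cdot,y^n)-\inf\phi(\cdot,y^n)$. The loss \emph{attains its minimum} if every $\phi_n$ has a zero. It is a \emph{PL loss} (for Polyak--{\L}ojasiewicz) if, in addition, on each sublevel set of $\phi_n$ we have $(\phi_n')^2\ge c\,\phi_n$ for some $c>0$.

The Huber loss is a PL loss. Our results for PL losses also cover the squared loss. To see this, replace it by a Huber loss that agrees with it on a large sublevel set. The loss never increases in those results, so the trajectory is unchanged.

\begin{assumption}[Data]\label{ass:data}
The inputs $\bx^n$ are nonzero and pairwise non-parallel.
\end{assumption}
For a sign pattern $s\in\{\pm1\}^N$, let $\bh^s\in\RR^N$ have the entry $h_+$ where $s(n)=1$ and $h_-$ elsewhere. Let
\[
\gamma_s=\max_{|\bu|=1}\ \min_{n\in[N]}\ s(n)\langle\bx^n,\bu\rangle/\sqrt d .
\]
\begin{lemma}\label{lem:span}
There are patterns $s_1,\dots,s_N$ such that $\gamma:=\min_i\gamma_{s_i}>0$ and $\bh^{s_1},\dots,\bh^{s_N}$ form a basis of $\RR^N$.
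\end{lemma}
We fix such patterns with the largest $\gamma$. This number depends only on the inputs and on $h_\pm$.

\subsection{Properties of Neural Feature Flow}
Because $h_2$ may be unbounded, we first check that the flow is well defined.
\begin{theorem}[Existence and Uniqueness]\label{thm:exist}
For every $p$ and every $\Phi^0\in\cH$ with $B(\Phi^0)<\infty$, there is a unique neural feature flow on $[0,\infty)$ starting from $\Phi^0$. It satisfies $\dot E^t=-\|\Grad(\Phi^t)\|^2$.
\end{theorem}
Lemma \ref{lem:init} below shows that Gaussian initialization has $B(\Phi^0)<\infty$.

\subsection{Finding Global Minimal Solution}
\begin{theorem}[Unconditional Global Convergence]\label{thm:main}
Consider the continuous Res-Net with Gaussian initialization. Suppose that
\begin{equation}\label{eq:main}
\kappa\,\sigma^2\gamma^2>1,
\end{equation}
which holds for every $\sigma>0$ when $\kappa=\infty$. Then the following statements hold for every depth, all labels, and all $\tau$ and $a_0$.
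\begin{enumerate}[(1)]
\item $\lim_{t\to\infty}\bL^t=\bL_*$.
\item If the loss attains its minimum, there are $\lambda,C>0$ such that $\bK_\ell^t\succeq\lambda\bI$ and $E^t\le C/t$ for all $\ell\in[L]$ and $t>0$. All weights converge uniformly, and their limit is a global minimizer.
\item For a PL loss, $E^t\le e^{-ct}E^0$ for some $c>0$.
\end{enumerate}
If instead $M\omega(M)\to0$ and the loss attains its minimum, there is $\sigma_*$ such that (1)--(3) hold whenever $\sigma\ge\sigma_*$ and $\tau\le\sigma$. Here $\sigma_*$ depends on the data, the loss, the activations, $L$ and $a_0$.
\end{theorem}

For $\mathrm{erf}$, condition \eqref{eq:main} reads $\sigma>1/\gamma$. The last clause covers $\tanh$, the logistic sigmoid, $\arctan$ and softsign. When $\tau=0$, part (2) and \eqref{eq:forward} show that the features also converge uniformly. In that case the convergence hypothesis of \cite{FLYZ20} becomes a conclusion. Their approximation hypothesis holds for every sigmoidal activation, by Lemma \ref{lem:gram}.

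Condition \eqref{eq:main} arises as follows. The paths that start at distance $M$ inside the pattern $s_i$ have mass at least about $\mu=\exp(-M^2/(2\sigma^2\gamma^2))$. While they remain saturated, every $\bK_\ell$ is at least a multiple of $\mu$. The energy identity then bounds the time integral of all backward signals together by $\cO(1/\mu)$. Hence these paths move by $\cO(\omega(M)/\mu^2)$, and \eqref{eq:main} makes this small. The power of $\mu$ does not grow with the depth, because the backward signals are not estimated layer by layer.

\begin{remark}\label{rem:general}
If $h_1'$ has compact support and $h_2$ is bounded, then (1)--(3) hold for every $\Phi^0\in\cH$ such that $B(\Phi^0)<\infty$ and the law of $\bv_1$ has full support. This includes all initializations allowed by \cite[Assumptions 6 and 7]{FLYZ20}.
\end{remark}

\subsection{Training with Finite Neurons}
The argument applies directly to the empirical measure, so no comparison with the continuous limit is needed.

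\begin{theorem}[Global Convergence of Gradient Descent]\label{thm:finite}
Assume either set of conditions in Theorem \ref{thm:main}. For every $\ep>0$ there are $\mu,\eta_0,T>0$, independent of the width $m$, with the following property. With probability at least $1-(N+1)e^{-\mu m/8}$ over the Gaussian initialization, scaled Gradient Descent with any $\eta\in(0,\eta_0]$ reaches $E^k\le\ep$ for some $k\le\lceil T/\eta\rceil$.

If the loss attains its minimum, $\mu$ and $\eta_0$ can be chosen independently of $\ep$. On the same event the iterates then converge to a global minimizer, and $E^k\le C/(k\eta)$ for all $k\ge1$. For a PL loss, $E^k\le e^{-ck\eta}E^0$. The constants $c,C>0$ do not depend on $m$ or $\eta$.
\end{theorem}

\begin{corollary}[Dependence on Depth]\label{cor:depth}
Let $\tau=0$ and $h_2(0)=0$, and let the loss attain its minimum. If $M^{-2}\log(1/\omega(M))\to\infty$, the constants $\mu,\lambda,c,1/C$ in Theorems \ref{thm:main} and \ref{thm:finite} can be taken to be at least $L^{-o(1)}$ as $L\to\infty$. If $h_1'$ has compact support, they can be taken independent of $L$.
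\end{corollary}
In particular, width $L^{o(1)}\log(2/\delta)$ suffices with probability $1-\delta$. The admissible step size still depends on $L$.

\subsection{Slowly Saturating Activations}
We finally consider an arbitrary sigmoidal activation at an arbitrary variance. The loss is monotone, so it always has a limit $\bL^\infty$.

\begin{theorem}\label{thm:slow}
Consider the continuous Res-Net with any Gaussian initialization. Then $\bL^\infty=\bL_*$ under either of the following conditions:
\begin{enumerate}[(a)]
\item $\bbeta_L^t$ converges uniformly as $t\to\infty$;
\item $\bL^t-\bL^\infty=\cO(t^{-3-\ep})$ for some $\ep>0$.
\end{enumerate}
For a PL loss, either condition implies $E^t=\cO(e^{-ct})$ for some $c>0$.
\end{theorem}
Condition (a) is one half of the convergence hypothesis of \cite{FLYZ20}, and for a PL loss it implies (b). Condition (b) refers neither to the weights nor to the value of $\bL^\infty$. Thus a suboptimal value, if one occurs, can only be approached slowly.

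\section{Conclusions and Future Directions}\label{sec:conclu}
For rapidly saturating activations, mean-field Res-Nets of any depth are trained to global optimality from Gaussian initialization of any variance. No assumption on the trajectory is needed, and the conclusion holds for finite networks as well. Several questions remain.
\begin{enumerate}[(A)]
\item We do not know whether \eqref{eq:main} can be dropped, in particular for $\tanh$ at small variance. Nor do we know whether the exponent $3$ in Theorem \ref{thm:slow} can be lowered.
\item Our lower bound on the mass of saturated paths is exponentially small in $1/(\sigma\gamma)^2$. The resulting bounds on width and time are therefore not polynomial in the size of the data.
\item Skip connections make the saturation of a path depend on its own weights only. Fully-connected networks lack this property, and our proof does not apply to them.
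\end{enumerate}

\appendix

\section{Proofs of Theorem \ref{thm:exist} and Lemma \ref{lem:span}}
All proofs use the total backward signal
\[
g:=\Big(\sum_{\ell=2}^{L+1}\|\bG_\ell\|^2\Big)^{1/2}\ge|\br| .
\]
By \eqref{eq:backward}, \eqref{eq:grad} and the Cauchy--Schwarz inequality, every path satisfies
\begin{equation}\label{eq:path}
\Big(\sum_{\ell=1}^L\|\Grad_{\ell+1}(\bTheta,\cdot)\|^2\Big)^{1/2}\le\sqrt NL_1\,g,\qquad
\sum_{\ell=1}^L|\bb_\ell(\bTheta)|\le\|U(\bTheta)\|\,g .
\end{equation}
Along the flow, the first quantity is $\|\dot U(\bTheta)\|$.

\subsection{Proof of Theorem \ref{thm:exist}}
\begin{lemma}[Regularity]\label{lem:reg}
Let $\Phi,\Phi'\in\cH$ satisfy $B(\Phi),B(\Phi')\le B$ and $\|v_\ell\|,\|v_\ell'\|\le R$ for all $\ell\ge2$. Let $\delta$ denote the difference between a quantity at $\Phi'$ and at $\Phi$. There is a constant $C_R$, depending only on $R,L,\bX$ and $L_1,\dots,L_5$, such that for all layers
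\begin{gather*}
g\le C_R|\br|,\qquad\|\delta\bH_\ell\|\le C_R\|\delta\Phi\|,\qquad
\|\delta\bG_\ell\|+\|\delta\Grad\|\le C_R(1+B)\|\delta\Phi\|,\\
\big|\delta\bL-\langle\Grad(\Phi),\delta\Phi\rangle\big|\le C_R(1+B)\|\delta\Phi\|^2 .
\end{gather*}
One may always take $R=B$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
As in \cite{FLYZ20}, we use Picard iteration on a restricted set of curves. Fix $T<\infty$ and define $B_L,\dots,B_1$ in this order. Suppose $\|v_{j+1}(\bTheta,\cdot)\|\le B_j$ for all $j\in[L]$ with $j>\ell$. Then \eqref{eq:backward} and $|\br|\le L_4$ bound $\|\bG_{\ell+1}\|$ by a number $Q_\ell$ that involves the weights only through these $B_j$. Set $B_\ell=B(\Phi^0)+\sqrt NL_1Q_\ell T$.

Consider the curves in $C([0,T];\cH)$ with $\|v^t_{\ell+1}(\bTheta,\cdot)\|\le B_\ell$ for all $\ell$, $t$ and $\bTheta$. They form a nonempty closed set. The map $\Phi\mapsto\Phi^0-\int_0^\cdot\Grad(\Phi^u)\,du$ preserves this set by \eqref{eq:grad}. Since $\Grad$ is Lipschitz continuous there by Lemma \ref{lem:reg}, a power of the map is a contraction. This gives existence. Uniqueness follows from the same lemma and Gr\"onwall's inequality. The last estimate of the lemma gives the energy identity.
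\end{proof}

By Fubini's theorem, $U^t(\bTheta)$ and $W^t(\bTheta)$ have versions that are absolutely continuous in $t$ and solve their equations for almost every path. We always use these versions.

\subsection{Proofs of Lemmas}
\begin{proof}[Proof of Lemma \ref{lem:span}]
Fix $n$. By Assumption \ref{ass:data}, there is a vector orthogonal to $\bx^n$ and to no other input. Adding small positive and negative multiples of $\bx^n$ to it gives two patterns $s,s'$ with $\gamma_s,\gamma_{s'}>0$ that differ only at $n$. Since $h_+\ne h_-$, the vector $\bh^s-\bh^{s'}$ is a nonzero multiple of the $n$-th coordinate vector. Hence $\{\bh^s:\gamma_s>0\}$ spans $\RR^N$ and contains a basis.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
The norm of an integral operator is at most the $L^2$ norm of its kernel. Therefore
\[
\|\delta\balpha_\ell\|\le\sqrt NL_1\|\delta v_\ell\|+RL_2\|\delta\bbeta_{\ell-1}\|,\qquad
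\|\delta\bbeta_\ell\|\le\|\delta\bbeta_{\ell-1}\|+L_2\|\delta\balpha_\ell\| ,
\]
and $|\delta\bbeta_{L+1}|$ obeys the first bound with $\ell=L+1$. By induction, the differences of $\balpha_\ell$, $\bbeta_\ell$, $\bH_\ell$ and $\br$ are at most $C_R\|\delta\Phi\|$.

In the backward direction, $\|\bG_\ell\|\le L_2^2R\sum_{j>\ell}\|\bG_j\|$. This gives $g\le C_R|\br|\le C_RL_4$. By \eqref{eq:path}, $|\bb_\ell|$ and $|\bD_\ell|$ are then bounded pointwise by $C_RB$, after enlarging $C_R$. Consequently
\begin{align*}
\|\delta\bb_\ell\|&\le C_R\|\delta v_{\ell+1}\|+R\|\delta\bG_{\ell+1}\|,\\
\|\delta\bD_\ell\|&\le\sum_{j=\ell}^L\big(C_RB\|\delta\bbeta_j\|+L_2\|\delta\bb_j\|\big),\\
\|\delta\bG_\ell\|&\le C_RB\|\delta\balpha_\ell\|+L_2\|\delta\bD_\ell\| .
\end{align*}
The factor $B$ multiplies forward differences only. Downward induction therefore bounds all three quantities by $C_R(1+B)\|\delta\Phi\|$. The same bound for $\delta\Grad$ follows from \eqref{eq:grad}.

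Finally, the segment $\Phi_u=\Phi+u\,\delta\Phi$, $u\in[0,1]$, obeys the bounds $B$ and $R$ by convexity. By dominated convergence, composition with a Lipschitz $C^1$ function maps differentiable curves in $L^2$ to differentiable curves, with the usual chain rule. Differentiating \eqref{eq:forward} and using Fubini's theorem gives $\frac d{du}\bL(\Phi_u)=\langle\Grad(\Phi_u),\delta\Phi\rangle$. Integration in $u$ proves the last estimate.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:finite}}
We first prove a deterministic criterion that holds for any $p$, and then verify it for Gaussian initialization. In this appendix the constants $M_0,c_0,c_1,C_*,C_{**}$ depend only on the inputs, $h_1$, $L_1$ and $L_2$.

\subsection{A Criterion for Global Convergence}
Define the \emph{margin} of a path with respect to a pattern $s$ by
\[
\mar_s(\bTheta)=\min_{n}s(n)\bbeta_1(\bTheta)(n)-\sum_{\ell=2}^L\min\Big\{\sup|h_2|,\ |h_2(0)|+L_1L_2\|v_\ell(\cdot,\bTheta)\|\Big\}.
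\]
It is a function of $W(\bTheta)$ alone. Each entry of $\balpha_\ell(\bTheta)$ has modulus at most $L_1\|v_\ell(\cdot,\bTheta)\|$. Hence, whatever the state of the other paths,
\begin{equation}\label{eq:margin}
s\odot\bbeta_\ell(\bTheta)\ge\mar_s(\bTheta)\qquad\text{for all }\ell\in[L].
\end{equation}

\begin{lemma}[Gram Matrix]\label{lem:gram}
There are $M_0,c_0>0$ with the following property. If a measurable function $\bbeta$ with values in $\RR^N$ satisfies $p(s_i\odot\bbeta\ge M_0)\ge\mu$ for all $i\in[N]$, then $\int h_1(\bbeta)h_1(\bbeta)^\top dp\succeq c_0\mu\bI$.
\end{lemma}

\begin{lemma}[Saturated Paths]\label{lem:frozen}
There is a constant $C_*$ with the following property. Let $M>0$, $I\in[0,\infty)$ and $B_0\in[B(\Phi^0),\infty)$ satisfy
\begin{equation}\label{eq:crit}
C_*L\,\omega(M)\,(B_0+I)\,I\le1 .
\end{equation}
As long as $\int_0^tg^u\,du\le I$, we have $B(\Phi^t)\le B_0+\sqrt NL_1I$, and every path with $\mar_s^0\ge M+1$ satisfies $\mar_s^t\ge M$ and $\|W^t-W^0\|\le1$. The same holds at step $k$ of scaled Gradient Descent as long as $\eta\sum_{j<k}g^j\le I$.
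\end{lemma}

\begin{lemma}[Loss]\label{lem:loss}
There is a positive nondecreasing function $\psi$ on $(0,\infty)$, depending only on the loss and the labels, such that $|\br|\ge\psi(E)$ whenever $E>0$. If the loss attains its minimum, then $1/\psi$ is integrable near $0$. For a PL loss, $\psi(e)^2/e$ is bounded away from zero on bounded intervals.
\end{lemma}

Fix $\bar E>0$ with $E^0\le\bar E$, and for $\ep\in[0,\bar E)$ put
\[
\rho(\ep)=\int_\ep^{\bar E}\frac{de}{\psi(e)} .
\]
Under Gaussian initialization each output has modulus at most $|a_0|L_1$. We then choose $\bar E$ independently of $p$, $L$, $\sigma$ and $\tau$.

\begin{proposition}\label{prop:crit}
Let $\ep\in[0,\bar E)$ with $\rho(\ep)<\infty$. Let $M\ge M_0$, and suppose that $p(\mar^0_{s_i}\ge M+1)\ge\mu>0$ for all $i$. Put $\lambda=c_0\mu$ and $I=2\rho(\ep)/\lambda$, and assume \eqref{eq:crit} with some $B_0\ge B(\Phi^0)$.
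\begin{enumerate}[(1)]
\item As long as $E^t>\ep$, the flow satisfies
\[
\bK_\ell^t\succeq\lambda\bI\ \text{ for all }\ell,\qquad\dot E^t\le-\lambda\psi(E^t)^2,\qquad\int_0^tg^u\,du\le I.
\]
\item There is $\eta_0>0$, depending only on $B_0,I,L,\bX$ and $L_1,\dots,L_5$, such that for $\eta\le\eta_0$ the following holds as long as $E^0,\dots,E^k>\ep$:
\[
E^{k+1}\le E^k-\tfrac12\eta\lambda\psi(E^k)^2,\qquad\eta\sum_{j<k}g^j\le I .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that, for each $i$, the paths with $\mar^0_{s_i}\ge M+1$ still have $\mar_{s_i}\ge M$. Then \eqref{eq:margin} and Lemma \ref{lem:gram} give $\bK_\ell\succeq\lambda\bI$ in every layer. By \eqref{eq:grad},
\begin{equation}\label{eq:key}
\|\Grad\|^2\ge\sum_{\ell=1}^L\int\bG_{\ell+1}^\top\bK_\ell\bG_{\ell+1}\,dp\ge\lambda g^2\ge\lambda g\,\psi(E)\ge\lambda\psi(E)^2 .
\end{equation}

(1) The set of times with $E^t>\ep$ is an interval $[0,T_\ep)$. Let $T$ be the supremum of the $t\le T_\ep$ with $\int_0^tg^u\,du\le I$. By Lemma \ref{lem:frozen}, inequality \eqref{eq:key} holds on $[0,T)$. The energy identity gives $g^t\le-\dot E^t/(\lambda\psi(E^t))$ there, so
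\[
\int_0^Tg^t\,dt\le\rho(\ep)/\lambda=I/2 .
\]
By continuity, $T=T_\ep$.

(2) Let $B'=B_0+\sqrt NL_1I+1$. Choose $\eta_0$ with $\eta_0\sqrt NL_1C_{B'}L_4\le1$ and $\eta_0C_{B'}(1+B')\le1/2$. We prove by induction that
\[
\eta\sum_{j<k}g^j\le\frac2\lambda\int_{E^k}^{E^0}\frac{de}{\psi(e)} .
\]
Suppose this holds at step $k$ and $E^k>\ep$. The right side is at most $I$. Lemma \ref{lem:frozen} then gives \eqref{eq:key} at step $k$, and also $B(\Phi^k)\le B'-1$. By \eqref{eq:path} and Lemma \ref{lem:reg}, we get $B(\Phi^{k+1})\le B'$, and then
\[
E^k-E^{k+1}\ge\tfrac12\eta\|\Grad(\Phi^k)\|^2\ge\tfrac12\eta\lambda g^k\psi(E^k)\ge\tfrac12\eta\lambda\psi(E^k)^2 .
\]
Since $\psi$ is nondecreasing, $\eta g^k\le\frac2\lambda\int_{E^{k+1}}^{E^k}de/\psi(e)$. This completes the induction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Put $S_0=(L-1)\big(|h_2(0)|+2L_1L_2\tau\sqrt N\big)$. For $i\in[N]$ and $M\ge M_0$, define
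\[
Z_i(M)=\Big\{\bTheta:\ \frac{\sigma}{\sqrt d}\,s_i\odot\bX\bz_1\ge M+1+S_0,\quad\sum_{\ell=2}^L|\bz_\ell|\le2(L-1)\sqrt N\Big\}.
\]

\begin{lemma}[Initialization]\label{lem:init}
There are constants $c_1\in(0,1)$ and $C_{**}$ such that, with
\[
\mu(M)=c_1\exp\Big(-\frac12\Big(\frac{M+1+S_0}{\sigma\gamma}+1\Big)^2\Big),\qquad
B_0(M)=|a_0|+C_{**}\tau\sqrt{L/\mu(M)},
\]
the continuous Gaussian initialization satisfies, for every $M\ge M_0$ and all $i$,
\[
\mar_{s_i}^0\ge M+1\ \text{ on }Z_i(M),\qquad p(Z_i(M))\ge\mu(M),\qquad B(\Phi^0)\le B_0(M).
\]
For each fixed $M\ge M_0$, the discrete initialization has the same properties with probability at least $1-(N+1)e^{-m\mu(M)/8}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\ep\in[0,\bar E)$ with $\rho(\ep)<\infty$. We look for $M$ such that Proposition \ref{prop:crit} applies with $\mu=\mu(M)$ and $B_0=B_0(M)$.

Assume \eqref{eq:main}. Since $\mu(M)\le1$, the left side of \eqref{eq:crit} is at most $C'\omega(M)/\mu(M)^2$, where $C'$ does not depend on $M$. Moreover,
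\[
\lim_{M\to\infty}\frac{\log(1/\mu(M)^2)}{M^2}=\frac1{\sigma^2\gamma^2}<\kappa .
\]
Hence $\liminf_{M\to\infty}\omega(M)/\mu(M)^2=0$, and \eqref{eq:crit} holds for some $M\ge M_0$.

Under the alternative conditions, take $\ep=0$ and $M=\sigma\ge\max\{1,M_0\}$. Since $\tau\le\sigma$, the ratio $(M+1+S_0)/\sigma$ is bounded independently of $\sigma$. Thus $\mu(M)$ is bounded below, $I$ is bounded above, and $B_0=\cO(\sigma)$. The left side of \eqref{eq:crit} is $\cO(\sigma\omega(\sigma))$, which is at most $1$ for large $\sigma$.

In both cases, for every $\ep\in(0,\bar E)$ we obtain $\lambda>0$ such that $\dot E^t\le-\lambda\psi(\ep)^2$ while $E^t>\ep$. So $E^t\le\ep$ for $t\ge\bar E/(\lambda\psi(\ep)^2)$, which proves (1).

If the loss attains its minimum, Lemma \ref{lem:loss} allows $\ep=0$. The flow is stationary once $E=0$. Hence the Gram bound holds at all times and $\int_0^\infty g^t\,dt\le I$. For $e\le\bar E$, monotonicity of $\psi$ gives $\rho(0)\ge e/\psi(e)$. Therefore $\dot E\le-\lambda E^2/\rho(0)^2$, and $E^t\le\rho(0)^2/(\lambda t)$.

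By \eqref{eq:backward}, \eqref{eq:grad} and \eqref{eq:path}, every component of $\Grad$ is bounded pointwise by a constant times $(1+B(\Phi))g$. Since $B(\Phi^t)$ is bounded by Lemma \ref{lem:frozen} and $g$ is integrable, the weights converge uniformly. The limit has loss $\bL_*$ by Lemma \ref{lem:reg}. This proves (2).

For a PL loss, $\psi(e)^2\ge c'e$ on $(0,\bar E]$ for some $c'>0$. Then $\dot E\le-c'\lambda E$, which proves (3).
\end{proof}

In the setting of Remark \ref{rem:general}, take $M\ge M_0$ with $\omega(M)=0$, so that \eqref{eq:crit} is automatic. We have $\mar_s\ge\min_ns(n)\bbeta_1(n)-(L-1)\sup|h_2|$. Full support therefore gives $p(\mar^0_{s_i}\ge M+1)>0$ for all $i$. The rest of the proof is unchanged.

\subsection{Proofs of Theorem \ref{thm:finite} and Corollary \ref{cor:depth}}
\begin{proof}[Proof of Theorem \ref{thm:finite}]
We may assume $\ep<\bar E$. Choose $M$ as in the preceding proof, and work on the event of Lemma \ref{lem:init}. The numbers $\mu$, $B_0$ and $I$ do not depend on $m$, so neither does $\eta_0$ in Proposition \ref{prop:crit}(2). Until the excess loss reaches $\ep$, each step lowers it by at least $\eta\lambda\psi(\ep)^2/2$. This gives the first claim with $T=2\bar E/(\lambda\psi(\ep)^2)$.

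If the loss attains its minimum, choose $M$ for $\ep=0$. The iteration is stationary once $E^k=0$. Until then,
\[
E^{k+1}\le E^k-\frac{\eta\lambda}{2\rho(0)^2}(E^k)^2,
\]
so $1/E^k$ increases by at least $\eta\lambda/(2\rho(0)^2)$ per step. Since $\eta\sum_kg^k\le I$, the iterates converge as in the preceding proof. For a PL loss, $E^{k+1}\le(1-c'\eta\lambda/2)E^k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:depth}]
Here $S_0=0$ and $B_0=|a_0|$, so the function $\mu(\cdot)$ does not depend on $L$. Condition \eqref{eq:crit} with $\ep=0$ follows from $C'L\,\omega(M)\le\mu(M)^2$, where $C'$ is independent of $L$ and $M$. If $h_1'$ has compact support, one value of $M$ works for all $L$.

In the general case, fix $\zeta>0$ and take $M=\sqrt{\zeta\log L}$. Then $\omega(M)$ decays faster than every power of $L$, while $\mu(M)=L^{-\zeta/(2\sigma^2\gamma^2)+o(1)}$. So the condition holds for large $L$, and $\zeta$ is arbitrary. In the proofs above, each of $\lambda$, $c$ and $1/C$ is $\mu$ times a factor independent of $L$.
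\end{proof}

\subsection{Proofs of Lemmas}
\begin{proof}[Proof of Lemma \ref{lem:gram}]
By Lemma \ref{lem:span}, $\nu:=\min_{|\bu|=1}\max_i|\bu^\top\bh^{s_i}|$ is positive. Choose $M_0>0$ such that $s\odot\bbeta\ge M_0$ implies $|h_1(\bbeta)-\bh^s|\le\nu/2$. Given a unit vector $\bu$, pick $i$ with $|\bu^\top\bh^{s_i}|\ge\nu$. Then $|\bu^\top h_1(\bbeta)|\ge\nu/2$ on a set of measure at least $\mu$. The claim follows with $c_0=\nu^2/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:frozen}]
The bound on $B(\Phi^t)$ follows by integrating the first inequality of \eqref{eq:path}. Now take a path with $\mar^0_s\ge M+1$. While its margin is at least $M$, \eqref{eq:margin} shows that every entry of every $h_1'(\bbeta_j(\bTheta))$ has modulus at most $\omega(M)$. By \eqref{eq:backward} and \eqref{eq:path},
\[
|\bD_\ell(\bTheta)|\le\omega(M)\big(B_0+\sqrt NL_1I\big)g\qquad\text{for all }\ell\in[L].
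\]
Also $|\Grad_1(\bTheta)|\le\|\bX\|_{\mathrm{op}}|\bD_1(\bTheta)|$ and $\|\Grad_\ell(\cdot,\bTheta)\|\le\sqrt NL_1L_2|\bD_\ell(\bTheta)|$ for $\ell\in[2:L]$. Up to the first time that the margin equals $M$, we therefore have
\[
\Delta^t:=|\bv_1^t(\bTheta)-\bv_1^0(\bTheta)|+\sum_{\ell=2}^L\|v^t_\ell(\cdot,\bTheta)-v^0_\ell(\cdot,\bTheta)\|\le CL\,\omega(M)(B_0+I)I .
\]
Moreover $|\mar_s^t-\mar_s^0|\le C\Delta^t$ and $\|W^t-W^0\|\le\Delta^t$. Here $C\ge1$ depends only on $\bX$, $L_1$ and $L_2$. With $C_*=2C^2$, both differences are at most $1/2$, so the margin never reaches $M$. For Gradient Descent, replace the integrals by sums and argue by induction on the step.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:loss}]
If all $\phi_n$ vanish identically, take $\psi\equiv1$. Otherwise consider the nonempty sets among $\{\phi_n'>0\}$ and $\{\phi_n'<0\}$, $n\in[N]$. By convexity, $\phi_n$ maps each of them bijectively onto $(0,\infty)$. The inverse $\chi$ is $C^1$, and $|\chi'|$ is nonincreasing. Define $1/\psi(e)=N\max_\chi|\chi'(e)|$, with the maximum over these finitely many inverses.

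If $E>0$, then $e_n:=\phi_n(\bbeta_{L+1}(n))\ge E$ for some $n$. For the corresponding inverse $\chi$,
\[
N|\br|\ge|\phi_n'(\bbeta_{L+1}(n))|=1/|\chi'(e_n)|\ge1/|\chi'(E)|\ge N\psi(E).
\]
If the loss attains its minimum, each $\chi$ is monotone with a finite limit at $0$, so $|\chi'|$ is integrable near $0$. The claim for PL losses follows from $1/|\chi'(e)|=|\phi_n'(\chi(e))|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:init}]
For either choice of $p$, Definition \ref{def:init} gives $\bbeta_1=\sigma\bX\bz_1/\sqrt d$ and $\|v_\ell(\cdot,\bTheta)\|\le\tau|\bz_\ell|$. This proves the bound on the margin.

Let $\bu_i$ be a unit vector attaining $\gamma_{s_i}$, and put $R=(M+1+S_0)/(\sigma\gamma)$. The set $O_i=\{\bz:|\bz|<1,\ s_i\odot\bX\bz>0\}$ is open and nonempty. The first condition in $Z_i(M)$ holds for $\bz_1\in R\bu_i+O_i$, where the Gaussian density is at least $(2\pi)^{-d/2}e^{-(R+1)^2/2}$. The second condition is independent of the first and has probability at least $1/2$ by Markov's inequality. For a suitable $c_1$, the Gaussian measure of $Z_i(M)$ is thus at least $2\mu(M)$.

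Consider the conditions
\begin{equation}\label{eq:event}
p(Z_i(M))\ge\mu(M)\quad(i\in[N]),\qquad\int\sum_{\ell=2}^L|\bz_\ell|^2\,dp\le2(L-1)N .
\end{equation}
They hold for the Gaussian measure. For the empirical measure, Chernoff's bound shows that each of the first $N$ fails with probability at most $e^{-m\mu(M)/4}$. The last fails with probability at most $e^{-m/8}$, because $\mathbb P(\chi^2_k\ge2k)\le e^{-k/8}$.

Under \eqref{eq:event}, inequality \eqref{eq:margin} and Lemma \ref{lem:gram} give $\bK_\ell^0\succeq c_0\mu(M)\bI$ for all $\ell$. Hence
\[
\|U^0(\bTheta)\|^2\le a_0^2+\tau^2\,\frac{NL_1^2}{c_0\mu(M)}\cdot2(L-1)N,
\]
which is the bound on $B(\Phi^0)$.
\end{proof}

\section{Proof of Theorem \ref{thm:slow}}
Since $B(\Phi^0)<\infty$ and $\omega(M)\to0$, Lemmas \ref{lem:frozen} and \ref{lem:init} have the following consequence.
\begin{itemize}
\item[(F)] Let $T\le\infty$ satisfy $\int_0^Tg^t\,dt<\infty$, as every finite $T$ does. For all large $M$, the paths in $Z_i(M)$ satisfy $\mar^t_{s_i}\ge M$ and $\|W^t-W^0\|\le1$ up to time $T$.
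\end{itemize}

\subsection{Proof under Condition (a)}
Choose $T$ such that no entry of $\bbeta_L^t-\bbeta_L^T$ exceeds $1$ in modulus for $t\ge T$. Apply (F) with $M\ge M_0+1$. Then $s_i\odot\bbeta_L^t\ge M_0$ on $Z_i(M)$ for all $t\ge T$. By Lemma \ref{lem:gram}, $\bK_L^t\succeq\lambda\bI$ for these $t$, with $\lambda=c_0\mu(M)$. While $E>0$, it follows that
\[
\dot E\le-\br^\top\bK_L\br\le-\lambda\psi(E)^2 .
\]
So $E^t\to0$, exponentially fast for a PL loss.\qed

\subsection{Proof under Condition (b)}
We show that the weights are bounded in $\cH$, and that $\bL^\infty>\bL_*$ would send a set of paths of positive measure to infinity. Constants may now depend on the trajectory, but not on the path, on $M$, or on time.

\paragraph{Step 1: the network settles.}
Let $e(t)=\|\dot\Phi^t\|$. By the energy identity and the Cauchy--Schwarz inequality,
\[
\int_T^{2T}t\,e(t)\,dt\le2T^{3/2}(\bL^T-\bL^\infty)^{1/2}=\cO(T^{-\ep/2}).
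\]
Summing over dyadic intervals gives
\[
\xi(T):=\int_T^\infty t\,e(t)\,dt\longrightarrow0\qquad\text{as }T\to\infty .
\]
In particular $\Phi^t$ is bounded in $\cH$. So Lemma \ref{lem:reg} applies with a fixed $R$, and $g$ is bounded. By \eqref{eq:path} there is $C_0>0$ such that every path satisfies
\begin{equation}\label{eq:linear}
\|\dot U^t\|\le C_0,\qquad\|U^t\|\le C_0t\qquad(t\ge1).
\end{equation}
Apply Lemma \ref{lem:reg} on intervals whose endpoints have ratio at most $2$, and add the results. For $1\le t\le t'$ we get
\begin{equation}\label{eq:env}
\|\bH_\ell^{t'}-\bH_\ell^t\|\le C\int_t^{t'}e(u)\,du,\qquad
\|\bG_\ell^{t'}-\bG_\ell^t\|\le C\int_t^{t'}u\,e(u)\,du .
\end{equation}
Hence each $\bG_\ell^t$ has a limit $\bG_\ell^\infty$ in $L^2$. In particular $\br^t$ has a limit $\br^\infty$.

\paragraph{Step 2: an inequality for a single path.}
For $W=(w_1,\dots,w_L)\in\RR^d\times L^2(p)^{L-1}$, define
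\[
\bbeta_\ell^t[W]=\frac1d\bX w_1+\sum_{j=2}^\ell h_2\Big(\int w_j\bH^t_{j-1}\,dp\Big),\qquad
\Gamma_t(W)=\Big(h_1(\bbeta^t_\ell[W])^\top\bG^t_{\ell+1}\Big)_{\ell\in[L]},
\]
and put $V_t(U,W)=\langle U,\Gamma_t(W)\rangle$. This function is $C^1$ in $(U,W)$, since $W$ enters through finitely many bounded linear functionals. Comparison with \eqref{eq:backward} and \eqref{eq:grad} shows that the weights of each path satisfy
\[
\dot U=-\nabla_UV_t=-\Gamma_t(W),\qquad\dot W=-\nabla_WV_t .
\]
The right sides are continuous in time, so these curves are $C^1$. Write $w=(\sum_{j\ge2}\|w_j\|^2)^{1/2}$. By \eqref{eq:env} and the boundedness of $g$, there is $C_1$ such that, for fixed $W$,
\[
\|\Gamma_{t'}(W)-\Gamma_t(W)\|\le C_1\int_t^{t'}(u+w)\,e(u)\,du .
\]

Along a path, put $A=\|U\|$ and $P=-V_t(U,W)=\langle U,\dot U\rangle$. Then $P$ is locally Lipschitz continuous, and for almost every $t\ge1$,
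\[
\dot P\ge\|\dot U\|^2+\|\dot W\|^2-C_1A\,(t+w)\,e .
\]
Where $A>0$, let $q=\dot A=P/A$. We have $|q|\le\|\dot U\|\le C_0$ and $\dot q=(\dot P-q^2)/A$. Therefore
\begin{equation}\label{eq:q}
\dot q\ge\frac{\|\dot W\|^2}{A}-C_1(t+w)\,e .
\end{equation}

\paragraph{Step 3: saturated paths start to escape.}
Suppose that $\bL^\infty>\bL_*$. Then $\br^\infty\ne0$ by Lemma \ref{lem:loss}. By Lemma \ref{lem:span} there is $i$ with $(\bh^{s_i})^\top\br^\infty\ne0$. Let
\[
\bar\Gamma_t=\big((\bh^{s_i})^\top\bG^t_{\ell+1}\big)_{\ell\in[L]} .
\]
By Step 1, $\bar\Gamma_t$ converges to a limit $\bar\Gamma_\infty$, whose last component is nonzero. Put $c_2=\|\bar\Gamma_\infty\|/2$.

For fixed $T$, (F) and \eqref{eq:margin} show that $\sup_{t\le T}\|\dot U^t+\bar\Gamma_t\|\to0$ as $M\to\infty$, uniformly on $Z_i(M)$. Recall that $\|U^0\|\le B(\Phi^0)$. Taking first $T$ and then $M$ large, we can thus make both $U^T/T$ and $\dot U^T$ as close to $-\bar\Gamma_\infty$ as we wish on $Z_i(M)$. By (F) we also have $w(T)\le2\tau(L-1)\sqrt N+1$ there. So we can fix $T\ge1$ and $M$ such that $C_1(2+C_0)\xi(T)\le c_2/2$ and every path in $Z_i(M)$ satisfies
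\[
A(T)>0,\qquad q(T)\ge c_2,\qquad w(T)\le T .
\]

\paragraph{Step 4: the escape continues.}
Fix such a path. It need not remain saturated after time $T$. Let $T'$ be the first time after $T$ at which $A(t)=0$ or $w(t)=(1+C_0)t$. For $t\in[T,T')$, integrating \eqref{eq:q} gives
\[
C_0\ge q(t)\ge\frac{c_2}2+\int_T^t\frac{\|\dot W\|^2}{A}\,du .
\]
Thus $A$ is increasing. By the Cauchy--Schwarz inequality and \eqref{eq:linear},
\[
w(t)\le T+\Big(\int_T^tA\,du\Big)^{1/2}\Big(\int_T^t\frac{\|\dot W\|^2}{A}\,du\Big)^{1/2}\le\Big(1+\frac{C_0}{\sqrt2}\Big)t .
\]
Neither stopping condition can occur, so $T'=\infty$. Hence $A(t)\ge c_2(t-T)/2$ on $Z_i(M)$ for all $t\ge T$, and
\[
\|\Phi^t\|^2\ge\int\|U^t\|^2dp\ge\mu(M)\,c_2^2\,(t-T)^2/4 .
\]
This contradicts the boundedness in Step 1. Therefore $\bL^\infty=\bL_*$.

\paragraph{Step 5: the rate.}
Now $E^t=\cO(t^{-3-\ep})$. Since $\phi_n\ge0$ has an $L_5$-Lipschitz derivative, $(\phi_n')^2\le2L_5\phi_n$, and so $|\br|^2\le2L_5E/N$. As $g\le C_R|\br|$, the signal $g$ is integrable on $[0,\infty)$. Then (F) with $T=\infty$ and Lemma \ref{lem:gram} give $\bK_L^t\succeq\lambda\bI$ for all $t$ and some $\lambda>0$. For a PL loss, exponential decay follows as under condition (a).\qed

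\end{document}
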